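\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ball}{\mathbb B}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{Minimax Rates for Bandits with Affine Memory Beyond Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
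\maketitle

\begin{abstract}
The $\tilde O(\sqrt T)$ regret bound of Sun and Lu for bandit control rests on a result about affine memory. In that model, decisions are multiplied by adversarial signals, passed through a fixed filter, and charged a strongly convex, smooth loss. The result assumes that the filter has a bounded left inverse and that the learner is handed a Hessian hint in every round. We ask what each assumption is worth.

We determine the minimax regret for every finite filter. Up to logarithmic factors it is $T^{(2+s)/(4+s)}$, where $s\in[0,1]$ is a \L{}ojasiewicz-type exponent of the transfer function. The regret exponents that occur are exactly the rational numbers in $[1/2,3/5]$, and they are not determined by the zeros of the filter and their multiplicities. The exponent is $1/2$ exactly when the filter is left invertible after discarding the inputs that it ignores. The hint never changes the exponent: our algorithm does not use it, and our lower bound announces it in advance. In contrast, seeing the signals gives $\tilde O(\sqrt T)$ regret for every single-input filter.
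\end{abstract}

\section{Introduction}

The cost that a controller pays today depends on its earlier decisions. Online control treats this dependence as online learning with memory \citep{anava,agarwal}. For linear plants the memory has a special form, isolated by \citet{simchowitz}. A decision $z_t$ multiplies a signal matrix $Y_t$, the product drives a filter $G=(G^{[0]},\dots,G^{[m-1]})$, and the learner pays
\begin{equation}\label{eq:model}
\ell_t(v_t),\qquad v_t=\sum_{i=0}^{m-1}G^{[i]}Y_{t-i}z_{t-i}.
\end{equation}
A constant decision $z$ produces the output $G_tz$, where $G_t=\sum_iG^{[i]}Y_{t-i}$.

\citet{sunlu} proved that $\tilde O(\sqrt T)$ regret is attainable in this model under bandit feedback when each $\ell_t$ is strongly convex and smooth. Their Assumption~5 adds two conditions. The filter must have a positive \emph{invertibility modulus}
\[
\kappa(G)=\inf\Big\{\sum_t\Big\|\sum_iG^{[i]}u_{t-i}\Big\|^2:\ \sum_t\|u_t\|^2=1\Big\},
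\]
and after each round the learner must receive the \emph{hint} $H_t=G_t^\top G_t$.

Both conditions hold in their application, where the cost penalizes the control input and the controller can compute the signals. Both can fail in nearby problems. A cost on a velocity or on a notch-filtered output gives $\kappa(G)=0$. A tuner that adjusts gains from a scalar performance reading does not see $H_t$. This leads to our question.
\begin{quote}
\emph{For an arbitrary filter $G$, what is the minimax regret of bandit optimization with affine memory, and does the hint reduce it?}
\end{quote}

The answer depends on one number. Write $G(\zeta)=\sum_iG^{[i]}\zeta^i$, and let $s$ be the least exponent in $[0,1]$ such that $\|G'(\zeta)a\|\le C\|G(\zeta)a\|^{1-s}$ for all $|\zeta|=1$ and all unit vectors $a$. We prove that the minimax regret, with or without the hint, is
\[
\tilde\Theta\big(T^{(2+s)/(4+s)}\big).
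\]
For example, the difference filter $(1-\zeta)^k$, $k\ge1$, has exponent $(2k+1)/(4k+1)$, so a simple zero is the hardest. Filters with two inputs and two outputs already realize every rational exponent in $[1/2,3/5]$.

The two conditions therefore play different roles. Invertibility is necessary for $\tilde O(\sqrt T)$ regret, apart from inputs that the filter ignores, while the hint can be dropped. The hint is weak because $H_t$ forgets the sign of $G_t$. Our hard instances hide nothing about the signals except signs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
 & Regret & Filter & Side information\\\hline
\citet{cassel} & $\tilde O(T^{2/3})$ & any & none\\\hline
\citet{sunlu} & $\tilde O(\sqrt T)$ & $\kappa(G)>0$ & $H_t$ after round $t$\\\hline
Theorem~\ref{thm:upper} & $\tilde O(T^{(2+s)/(4+s)})$ & any & none\\\hline
Theorem~\ref{thm:lower} & $\tilde\Omega(T^{(2+s)/(4+s)})$ & any nonzero & all $H_t$ in advance\\\hline
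Theorem~\ref{thm:signals} & $\tilde O(\sqrt T)$ & any single-input & $Y_t$ before round $t$\\\hline
\end{tabular}
\caption{Bandit regret for the model \eqref{eq:model} with strongly convex, smooth $\ell_t$. The lower bound holds for each filter separately.}
\end{table}

\subsection{Technical Overview}

Three difficulties arise once $\kappa(G)=0$.

\begin{enumerate}
\item \textbf{Moving can cost much more than standing still.} If the filter nearly cancels the signal, then $H_t$ is tiny, but a change of decision destroys the cancellation and produces a large output. Our algorithm interpolates smoothly between decisions placed $L$ rounds apart. A localization inequality shows that such slow changes are paid for by the curvature of nearby losses, up to $\lambda^2$ per round, once $L\gtrsim\lambda^{-s}$. The regret is then about $\sqrt{LT}+\lambda^2T$.

\item \textbf{Some fast movements are free.} For $G(\zeta)=1-\zeta^2$, alternating between $z$ and $-z$ produces outputs of the same size as playing $z$. A lower bound for general filters therefore cannot simply simulate a movement cost. We show that the set of frequencies that are cheap against \emph{all} nearly cancelled signals is small. We then concentrate the observation noise on those frequencies.

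\item \textbf{The hint is exact.} One noiseless real number per round could identify the signal. We superpose a bounded number of signals with random signs, after perturbing them so that their filtered versions have disjoint supports in time. The hints then do not depend on the signs.
\end{enumerate}

\subsection{Related Work}

Affine memory and the invertibility modulus are due to \citet{simchowitz}, who obtained logarithmic regret with full information. Under bandit feedback, \citet{suggala} obtained $\tilde O(\sqrt T)$ regret for quadratic losses, and \citet{sunlu} extended this to strongly convex, smooth losses. These are the closest works to ours. Without invertibility, the best earlier bound that we know is the $\tilde O(T^{2/3})$ bound of \citet{cassel} for smooth losses with memory. The $\tilde\Omega(T^{2/3})$ bound of \citet{suggala} uses non-affine memory and losses that adapt to the learner. We know of no earlier lower bound for \eqref{eq:model} with an exponent above $1/2$.

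Our algorithm borrows ellipsoidal exploration from \citet{hazanlevy} and Newton steps with estimated Hessians from \citet{lattimore} and \citet{suggala}. For recent results on the dimension dependence without memory, see \citet{bakhtiari} and \citet{rajaraman}. Linearizing a jointly convex loss so that memory becomes delay appears in \citet{mhaisen} and \citet{abdullah}. Our localization lemma uses the weighted commutator argument familiar from elliptic estimates. Theorem~\ref{thm:signals} explores in input space, as \citet{ghai} do.

Hiding a small gap under correlated noise is the method of \citet{cesa} and \citet{dekel} for switching costs. \citet{koren} obtained families of exponents for metric movement costs, governed by the dimension of the action space. In our lower bound the action space is always an interval, and the exponent and the noise spectrum both come from the filter.

\section{Preliminary}

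\subsection{Bandit convex optimization with affine memory}

Fix a nonzero filter with $G^{[i]}\in\R^{n\times p}$, scaled so that $\sum_i\|G^{[i]}\|\le1$. Fix a convex compact subset $\K$ of the unit ball $\ball_d$. The learner knows both. In round $t\in[T]$ it plays $z_t\in\K+\ball_d$, and it pays and observes the number $\ell_t(v_t)$ in \eqref{eq:model}. This is the improper protocol of \citet{sunlu}, with their offset vector absorbed into $\ell_t$. The regret is
\[
\Reg_T=\max_{z\in\K}\ \E\sum_{t=1}^T\big(\ell_t(v_t)-\ell_t(G_tz)\big).
\]

\begin{assumption}[Oblivious adversary]\label{asm:adv}
The losses $\ell_t$ and signals $Y_t\in\R^{p\times d}$ are fixed before the game. They satisfy $\|Y_t\|\le1$, and $Y_t=0$ for $t\notin[T]$.
\end{assumption}

\begin{assumption}[Curvature and regularity]\label{asm:curv}
Each $\ell_t$ is twice continuously differentiable. On the convex set of outputs that the learner can produce at time $t$, we have $\alpha I\preceq\nabla^2\ell_t\preceq\beta I$, $|\ell_t|\le B$ and $\|\nabla\ell_t\|\le B$, for known $\alpha,\beta,B>0$.
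\end{assumption}

\subsection{The degeneracy index}

For $|\zeta|=1$, $a\in\mathbb C^p$ and $0<\lambda\le1$, put
\[
N_\lambda(\zeta,a)=\big(\|G(\zeta)a\|^2+\lambda^2\|a\|^2\big)^{1/2},
\qquad
\Lambda(\lambda)=1+\sup_{|\zeta|=1,\ a\ne0}\frac{\|G'(\zeta)a\|}{N_\lambda(\zeta,a)}.
\]

\begin{definition}[Degeneracy index]\label{def:index}
The index $s=s(G)$ is the least $s\in[0,1]$ for which some finite $C$ satisfies $\|G'(\zeta)a\|\le C\|G(\zeta)a\|^{1-s}$ whenever $|\zeta|=\|a\|=1$. Here $0^0=1$.
\end{definition}

Rescaling $G$ does not change the index, so we omit the normalization in examples.

\begin{observation}[Properties of the index]\label{obs:index}
\leavevmode
\begin{enumerate}
\item The index exists and is rational, and $\Lambda(\lambda)=\Theta(\lambda^{-s})$ on $(0,1]$.
\item Let $\mathcal N=\bigcap_i\ker G^{[i]}$. Then $s=0$ if and only if the restriction of $G$ to $\mathcal N^\perp$ has positive invertibility modulus.
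\item If $p=1$ and $G(\zeta)$ has zeros on the unit circle, then $s=1/k$, where $k$ is their smallest multiplicity.
\item For integers $1\le j\le k$, the filter $G(\zeta)=\begin{pmatrix}1&(1-\zeta)^j\\0&(1-\zeta)^k\end{pmatrix}$ has $s=(k-j+1)/k$.
\end{enumerate}
\end{observation}

\begin{proof}
(1) By the Tarski--Seidenberg theorem, $\Lambda$ is semialgebraic. A positive semialgebraic function is asymptotic, as $\lambda\downarrow0$, to $c\lambda^{-q}$ for some $c>0$ and rational $q$ \citep{dries}. Since $1\le\Lambda\le1+m/\lambda$, we have $q\in[0,1]$ and $\Lambda=\Theta(\lambda^{-q})$. For a unit vector $a$, take $\lambda=\|G(\zeta)a\|$, or let $\lambda\downarrow0$ if this is zero. This gives the inequality of Definition~\ref{def:index} with exponent $q$. Conversely, that inequality with exponent $s'$ gives $\|G'(\zeta)a\|\le CN_\lambda^{1-s'}\le C\lambda^{-s'}N_\lambda$, so $s'\ge q$.

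(2) By Parseval's identity, $\kappa(G)=\min_{|\zeta|=\|a\|=1}\|G(\zeta)a\|^2$. Suppose that the restriction has positive modulus. Then $\|G'(\zeta)a\|\le C\|G(\zeta)a\|$, because neither side depends on the component of $a$ in $\mathcal N+\ii\mathcal N$. Conversely, suppose that $s=0$ and $G(\zeta_0)a=0$ for some $|\zeta_0|=1$. Gr\"onwall's inequality gives $G(\zeta)a=0$ on the whole circle, so $a\in\mathcal N+\ii\mathcal N$.

(3) At small distance $h$ from a zero of multiplicity $k$, we have $\|G\|=\Theta(h^k)$ and $\|G'\|=\Theta(h^{k-1})$. The inequality holds near this zero exactly when $s\ge1/k$.

(4) With $h=|1-\zeta|$, we have $\|G'(\zeta)a\|=\Theta(h^{j-1}|a_2|)$ and $\|G(\zeta)a\|\ge h^k|a_2|$. Since $|a_2|\le1$, the inequality holds with $1-s=(j-1)/k$. Taking $a$ proportional to $(-(1-\zeta)^j,1)$ and $h\to0$ shows that no smaller $s$ works.
\end{proof}

\subsection{Notations}

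We identify a matrix polynomial with its filter and write $(G*u)_t=\sum_iG^{[i]}u_{t-i}$. The $l$th derivative of $G(\zeta)$ is $G^{(l)}$. The norm $\|\cdot\|$ is Euclidean for vectors, the operator norm for matrices, and the $\ell_2(\mathbb Z)$ norm for sequences. Products of sequences are pointwise. For symmetric $Q$, possibly indefinite, $\|x\|_Q^2=x^\top Qx$, and $(Q)_+$ is its positive part. The pseudoinverse of $W$ is $W^+$. Constants $C$ may change from line to line. They may depend on $G,d,\alpha,\beta,B$, but never on $T$ or $\lambda$.

\section{Affine Memory without Hints or Invertibility}

This section gives an algorithm for every filter. It observes only the scalar losses.

\subsection{The algorithm}

Fix a smooth $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\phi(x-j)=1$. For an integer $L\ge m$, let $J=\lceil T/L\rceil$ and
\[
\phi_j(t)=\phi(t/L-j),\qquad I_j=\big((j-1)L,(j+2)L\big]\cap[T],\qquad 0\le j\le J.
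\]
The algorithm interpolates between \emph{knots} $x_0,\dots,x_J$. Knot $x_j$ enters the output only during $I_j$. The estimators use the kernel $\mu(\xi)=\frac{(d+2)(d+4)}8(1-\|\xi\|^2)^2$, which has mean one under the uniform law on $\ball_d$.

\begin{algorithm}[H]
\caption{Interpolated Bandit Newton Method}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE spacing $L$, step size $\eta$, curvature weight $\gamma\in(0,1]$, point $o_0\in\K$.
\STATE Set $o_j=o_0$ and $Q_j=I$ for $j\le0$. Draw $\xi_0,\dots,\xi_J$ independently and uniformly from $\ball_d$.
\STATE Throughout, write $\bar o_j=o_{j-4}$, $\bar Q_j=Q_{j-4}$ and $x_j=\bar o_j+\bar Q_j^{-1/2}\xi_j$.
\FOR{$j=0,\dots,J$}
\STATE In each round $t\le\min\{T,(j+2)L\}$ not yet played, play $z_t=\sum_i\phi_i(t)x_i$.
\STATE Set $F_j=\frac1L\sum_{t\in I_j}\ell_t(v_t)$, \ $\hat g_j=-F_j\bar Q_j^{1/2}\nabla\mu(\xi_j)$, \ $\hat\Gamma_j=F_j\bar Q_j^{1/2}\nabla^2\mu(\xi_j)\bar Q_j^{1/2}$.
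\STATE Set $R_j=(I-Q_j-\eta\gamma\hat\Gamma_j)_+$ and $Q_{j+1}=Q_j+\eta\gamma\hat\Gamma_j+R_j$.
\STATE Set $q_j(x)=\eta\langle\hat g_j,x-\bar o_j\rangle+\frac12\|x-\bar o_j\|^2_{Q_{j+1}-Q_j}$.
\STATE Let $o_{j+1}$ minimize $\Psi_{j+1}(x)=\frac12\|x-o_0\|^2+\sum_{i=0}^jq_i(x)$ over $\K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~4 uses only knots with $i\le j+2$, which are already available. Line~6 ensures $Q_{j+1}\succeq I$. Hence all plays lie in $\K+\ball_d$, and $\Psi_{j+1}$, whose Hessian is $Q_{j+1}$, is strongly convex.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{asm:adv} and~\ref{asm:curv}, for every $T\ge2$ and $\lambda\in(0,1]$, Algorithm~\ref{alg:main} with the parameters in \eqref{eq:params} satisfies
\[
\Reg_T\le C\Big(\sqrt{\Lambda(\lambda)T}\,\log T+\lambda^2T\Big),
\]
where $C$ depends only on $m,d,\alpha,\beta,B$. The choice $\lambda=T^{-1/(4+s)}$ gives $\Reg_T=O(T^{(2+s)/(4+s)}\log T)$.
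\end{theorem}

If $\kappa(G)>0$, then $\Lambda\le1+m/\sqrt{\kappa(G)}$. For fixed $m$, the regret is then $O(\kappa(G)^{-1/4}\sqrt T\log T)$ without the hint. The bound of \citet{sunlu} uses the hint and scales with $\kappa(G)^{-1}$. Remark~\ref{rem:poly} removes the hint in their regime $m=\mathrm{poly}(\log T)$ as well.

\subsection{Proof Sketch}

The full proof is in Appendix~\ref{app:upper}.

\paragraph{Step 1: localizing curvature.} The total loss is jointly convex in the knots, and strong convexity supplies the negative term $-\frac\alpha2\sum_t\|v_t-G_tz\|^2$. When $L\gtrsim\Lambda(\lambda)$, this term can be divided among the knots. The error is $\lambda^2T$ plus a quadratic movement term.

\paragraph{Step 2: stability.} Both $o_j$ and $Q_j$ change by $O(J^{-1/2})$ per update in the local norm. One log-determinant potential then pays for exploration, movement and the corrections $R_j$.

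\paragraph{Step 3: summing the surrogates.} The delay makes the neighbors of $x_j$ independent of $\xi_j$. Thus $\hat g_j$ and $\hat\Gamma_j$ estimate averaged partial derivatives of the total loss in $x_j$. Following the regularized leader gives regret $\tilde O(\sqrt J)$ in units of $L$, which is $\tilde O(\sqrt{LT})$.

\section{Optimal Regret for Every Filter}

The next theorem shows that no algorithm improves on this exponent, for any filter.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $G\ne0$, $d=1$ and $\K=[-1,1]$. There is $c>0$ such that for all large $T$ there are numbers $H_1,\dots,H_T$ with the following property. For every algorithm, some instance has quadratic losses, satisfies Assumptions~\ref{asm:adv} and~\ref{asm:curv} with $\alpha=\beta=2$ and $B=7$, has $G_t^\top G_t=H_t$ for all $t$, and forces
\[
\Reg_T\ge c\,T^{(2+s)/(4+s)}/\log T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A hidden sign changes the loss of a constant decision by order $\lambda^2$ per round. A learner with regret $O(\lambda^2T)$ can use a total bandwidth of only about $1/\Lambda(\lambda)$, so it collects $\tilde O(\lambda^4T/\Lambda(\lambda))$ information about that sign. Making this quantity small gives the exponent.

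Padding $Y_t$ with zero columns extends the lower bound to every $d$. The map $s\mapsto(2+s)/(4+s)$ is a bijection from $\mathbb Q\cap[0,1]$ to $\mathbb Q\cap[1/2,3/5]$. Theorems~\ref{thm:upper} and~\ref{thm:lower} and Observation~\ref{obs:index} therefore give the classification.

\begin{corollary}[Classification]\label{cor:class}
Let $\K=\ball_d$, $\alpha\le2\le\beta$ and $B\ge7$. For every $G\ne0$, the minimax regret is $\tilde\Theta(T^{(2+s)/(4+s)})$, with or without hints. The set of exponents that occur is $\mathbb Q\cap[1/2,3/5]$. The exponent is $1/2$ if and only if $G$ restricted to $\mathcal N^\perp$ has positive invertibility modulus.
\end{corollary}

For fixed $k$, the $k$ filters in Observation~\ref{obs:index}(4) share the Smith form $\operatorname{diag}(1,(\zeta-1)^k)$ but have $k$ different exponents. So the transmission zeros, even with their partial multiplicities, do not determine the regret.

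Finally, the signals are more useful than the hints computed from them.

\begin{theorem}[Observed signals]\label{thm:signals}
Suppose that Assumptions~\ref{asm:adv} and~\ref{asm:curv} hold and that $Y_t$ is revealed before $z_t$ is chosen. Then regret $O(\sqrt T\log T)$ is attainable for every $G$ if either (a) $p=1$, or (b) the learner may add a vector of norm at most one to each filter input $Y_tz_t$.
\end{theorem}

The proof is in Appendix~\ref{app:signals}. For $G(\zeta)=1-\zeta$, replacing the hints by the signals thus lowers the regret from $\tilde\Theta(T^{3/5})$ to $\tilde O(\sqrt T)$. Case (b) describes a controller with direct access to the actuator. The larger exponents concern learners that only set gains.

\section{Conclusion}

One algebraic invariant of the filter determines the minimax exponent of bandit optimization with affine memory. Of the two conditions in the earlier $\tilde O(\sqrt T)$ guarantee, invertibility is necessary up to ignored inputs, and the Hessian hint can be removed.

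The classification is for a fixed finite filter and an oblivious adversary. Our bounds differ by a factor $O(\log^2T)$, and we have not optimized the constants, which grow rapidly with $m$ when $\kappa(G)=0$. We also leave open the classification for multi-input filters when the signals are observed but the inputs cannot be perturbed directly.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first localize the curvature, then prove stability, and finally combine the two. Constants in this appendix depend on $G$ only through $m$. Fix $\lambda$ and write $\Lambda=\Lambda(\lambda)$. For $t\in[T]$, define
\[
A_{j,t}=\sum_iG^{[i]}\phi_j(t-i)Y_{t-i},\qquad \Gamma_j=\frac1L\sum_{t\in I_j}A_{j,t}^\top A_{j,t}\preceq3I.
\]
Then $A_{j,t}=0$ for $t\notin I_j$, and we have $\sum_jA_{j,t}=G_t$ and $v_t=\sum_jA_{j,t}x_j$.

\subsection{Localizing Curvature}

Constants in this subsection depend only on $m$ and the fixed function $\phi$.

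\begin{lemma}[Interpolation]\label{lem:interp}
Let $F$ be a vector polynomial of degree less than $m$. Let $|\zeta|=1$ and $0<\delta\le1$. If $\|F(\zeta e^{\ii\nu})\|\le1$ for $0\le\nu\le\delta$, then $\|F^{(l)}(\zeta)\|\le C\delta^{-l}$ for $0\le l<m$.
\end{lemma}

\begin{proof}
The $m$ nodes $\zeta e^{\ii\delta r/m}$, $0\le r<m$, lie within $\delta$ of $\zeta$ and are at least $\delta/(2m)$ apart. Lagrange's formula gives $\|F\|\le m(4m)^{m-1}$ on the disc of radius $\delta$ around $\zeta$. Now apply Cauchy's estimate.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $\psi_j(t)=\operatorname{sech}(t/L-j)$. There is $C_0\ge m$ such that for $L\ge C_0\Lambda$ and every finitely supported $u:\mathbb Z\to\R^p$,
\[
\|G*(\phi_ju)\|\le C\big(\|\psi_j\,(G*u)\|+\lambda\|\psi_ju\|\big).
\]
\end{lemma}

\begin{proof}
The derivative of $\nu\mapsto\log N_\lambda(\zeta e^{\ii\nu},a)$ is at most $\Lambda$. Hence $\|G(\zeta e^{\ii\nu})a\|\le eN_\lambda(\zeta,a)$ for $0\le\nu\le1/\Lambda$. Lemma~\ref{lem:interp} gives $\|G^{(l)}(\zeta)a\|\le C\Lambda^lN_\lambda(\zeta,a)$. By Parseval's identity,
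\begin{equation}\label{eq:global}
\|G^{(l)}*(\psi_ju)\|\le C\Lambda^l\big(\|G*(\psi_ju)\|+\lambda\|\psi_ju\|\big).
\end{equation}
For a scalar sequence $\omega$, let $(\Delta\omega)_t=\omega_{t-1}-\omega_t$. The identity $\omega_{t-i}=\sum_k\binom ik(\Delta^k\omega)_t$ gives the finite expansion
\begin{equation}\label{eq:leibniz}
\big(G^{(l)}*(\omega u)\big)_t=\sum_{k=0}^{m-1-l}\frac{(\Delta^k\omega)_t}{k!}\,\big(G^{(l+k)}*u\big)_{t-k}.
\end{equation}
Each derivative of $\phi$ or of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$, and $\log\operatorname{sech}$ is $1$-Lipschitz. So for $\omega\in\{\phi_j,\psi_j\}$ and $k<m\le L$, we have $|(\Delta^k\omega)_t|\le CL^{-k}\psi_j(t-k)$.

Let $S=\max_{0\le l<m}\Lambda^{-l}\|\psi_j\,(G^{(l)}*u)\|$. By \eqref{eq:leibniz},
\[
\|G^{(l)}*(\psi_ju)-\psi_j\,(G^{(l)}*u)\|\le C\sum_{k=1}^{m-1}L^{-k}\Lambda^{l+k}S\le C\Lambda^lS/C_0 .
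\]
Using this on both sides of \eqref{eq:global} gives $S\le C(\|\psi_j(G*u)\|+\lambda\|\psi_ju\|)+CS/C_0$, with $C$ independent of $C_0$. For large $C_0$ the last term is absorbed. Finally, \eqref{eq:leibniz} with $\omega=\phi_j$ and $l=0$ gives $\|G*(\phi_ju)\|\le CS$.
\end{proof}

\begin{lemma}[Curvature per knot]\label{lem:coercive}
There is $C_1\ge1$ such that for $L\ge C_0\Lambda$, all $z\in\K$ and all knots in $\K+\ball_d$,
\[
\frac1{C_1}\sum_j\|x_j-z\|_{\Gamma_j}^2\le\frac1L\sum_{t=1}^T\|v_t-G_tz\|^2+\sum_{i,j}e^{-2|i-j|}\|x_i-x_j\|_{\Gamma_i}^2+\frac{\lambda^2T+m}L .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} to $u_t=Y_t(x_j-z)$, square, and sum over $j$. We have $\|u_t\|\le3$ and $\sum_j\psi_j(t)^2\le C$. Fewer than $m$ nonzero outputs occur after time $T$. Therefore
\[
L\sum_j\|x_j-z\|_{\Gamma_j}^2\le C\sum_j\sum_{t=1}^T\psi_j(t)^2\|G_t(x_j-z)\|^2+C(\lambda^2T+m).
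\]
Now write $G_t(x_j-z)=(v_t-G_tz)+\sum_iA_{i,t}(x_j-x_i)$. At most three indices $i$ contribute. Each has $|t/L-i|\le2$, so $\psi_j(t)\le Ce^{-|i-j|}$. Cauchy--Schwarz and summation over $t$ finish the proof.
\end{proof}

\subsection{Stability}

Let $b=1+3B\sup_{\ball_d}(\|\nabla\mu\|+\|\nabla^2\mu\|)$. The parameters are
\begin{equation}\label{eq:params}
L=\lceil C_0\Lambda\rceil,\qquad \gamma=\frac{\alpha}{4C_1\beta},\qquad \eta=\frac\varepsilon b,\quad\text{where }\varepsilon=\frac1{100\sqrt{J+1}} .
\end{equation}
We may assume $L\le T$, since otherwise the trivial bound $2BT$ proves the theorem. As $|F_j|\le3B$,
\begin{equation}\label{eq:bounded}
\|\hat g_j\|_{\bar Q_j^{-1}}\le b,\qquad -b\bar Q_j\preceq\hat\Gamma_j\preceq b\bar Q_j .
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
For every $j$, we have $-2\varepsilon Q_j\preceq Q_{j+1}-Q_j\preceq4\varepsilon Q_j$ and $\|o_{j+1}-o_j\|_{Q_j}\le4\varepsilon$.
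\end{lemma}

\begin{proof}
Both claims are trivial for $j<0$. Assume them for all indices below $j$. Then $Q_i\preceq2Q_j$ for $j-4\le i\le j$, so $\|o_j-\bar o_j\|_{Q_j}\le16\sqrt2\,\varepsilon\le1/4$. By \eqref{eq:bounded}, $\eta\gamma\hat\Gamma_j$ lies between $\pm2\varepsilon Q_j$. Since $Q_j\succeq I$, it follows that $0\preceq R_j\preceq2\varepsilon I\preceq2\varepsilon Q_j$. This proves the first claim.

The optimality conditions for $o_j$ and $o_{j+1}$ give $\|o_{j+1}-o_j\|_{Q_{j+1}}^2\le\langle\nabla q_j(o_j),o_j-o_{j+1}\rangle$. Also
\[
\|\nabla q_j(o_j)\|_{Q_j^{-1}}\le\sqrt2\,\varepsilon+4\varepsilon\|o_j-\bar o_j\|_{Q_j}\le3\varepsilon .
\]
Hence $(1-2\varepsilon)\|o_{j+1}-o_j\|_{Q_j}\le3\varepsilon$, which proves the second claim.
\end{proof}

We next compute the means of the estimators. For $x\in\K+\ball_d$, let
\[
h_j(x)=\frac1L\sum_{t\in I_j}\ell_t\Big(A_{j,t}x+\sum_{i\ne j}A_{i,t}x_i\Big).
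\]
Then $F_j=h_j(x_j)$ and $\alpha\Gamma_j\preceq\nabla^2h_j\preceq\beta\Gamma_j$. By induction, $(o_j,Q_j)$ is a function of $\xi_0,\dots,\xi_{j+1}$. So $x_i$ is a function of $\xi_i$ and $\xi_0,\dots,\xi_{i-3}$. The function $h_j$ involves only $x_{j\pm1}$ and $x_{j\pm2}$. Thus $h_j$, $\bar o_j$ and $\bar Q_j$ do not depend on $\xi_j$.

Let $\E_j$ denote integration over $\xi_j$ alone. Both $\mu$ and $\nabla\mu$ vanish on the unit sphere, so integration by parts gives
\begin{equation}\label{eq:means}
g_j:=\E_j\hat g_j=\E_j[\mu(\xi_j)\nabla h_j(x_j)],\qquad
\alpha\Gamma_j\preceq\E_j\hat\Gamma_j=\E_j[\mu(\xi_j)\nabla^2h_j(x_j)]\preceq\beta\Gamma_j .
\end{equation}
Put $\tau_j=\tr(\bar Q_j^{-1}\Gamma_j)$, so that $\|x\|_{\Gamma_j}^2\le\tau_j\|x\|_{\bar Q_j}^2$ for all $x$.

\begin{lemma}[Potential]\label{lem:potential}
$\E\sum_j(\eta\gamma\alpha\,\tau_j+\tr R_j)\le C\log T$.
\end{lemma}

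\begin{proof}
The eigenvalues of $\eta\gamma Q_j^{-1/2}\hat\Gamma_jQ_j^{-1/2}$ lie in $[-2\varepsilon,2\varepsilon]$, where $\log(1+x)\ge x-x^2$. Adding $R_j$ raises each eigenvalue $x<1$ of $Q_j+\eta\gamma\hat\Gamma_j$ to $1$, and $-\log x\ge1-x$. Hence
\[
\log\det Q_{j+1}-\log\det Q_j\ge\eta\gamma\tr(Q_j^{-1}\hat\Gamma_j)+\tr R_j-4d\varepsilon^2 .
\]
By Lemma~\ref{lem:stable} and \eqref{eq:bounded}, replacing $Q_j^{-1}$ by $\bar Q_j^{-1}$ changes the right side by at most $C\varepsilon^2$. Take expectations using \eqref{eq:means} and sum over $j$. The quantity in the lemma is then at most $\E\log\det Q_{J+1}+C$. Finally, $\E Q_{J+1}\preceq(1+(J+1)(3\eta\beta+2\varepsilon))I$, and $\log\det$ is concave.
\end{proof}

\subsection{Combining the Bounds}

Fix $z\in\K$, and write $\theta_j=x_j-z$ and $\bar\theta_j=\bar o_j-z$. Lemma~\ref{lem:stable} gives
\[
\|x_i-x_j\|_{\bar Q_i}\le(2+4\varepsilon|i-j|)e^{2\varepsilon|i-j|}.
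\]
So the double sum in Lemma~\ref{lem:coercive} is at most $C\sum_i\tau_i$. Strong convexity of $\ell_t$, followed by that lemma, gives
\begin{align*}
\frac1L\sum_t\big(\ell_t(v_t)-\ell_t(G_tz)\big)
&\le\sum_j\langle\nabla h_j(x_j),\theta_j\rangle-\frac\alpha{2L}\sum_t\|v_t-G_tz\|^2\\
&\le\sum_j\Big(\langle\nabla h_j(x_j),\theta_j\rangle-2\beta\gamma\|\theta_j\|_{\Gamma_j}^2+C\tau_j\Big)+\frac{C(\lambda^2T+m)}L .
\end{align*}
By \eqref{eq:means}, $g_j$ is an average of gradients $\nabla h_j(x')$ with $\|x'-x_j\|_{\bar Q_j}\le2$. Since $0\preceq\nabla^2h_j\preceq\beta\Gamma_j$,
\[
\langle\nabla h_j(x_j)-g_j,\theta_j\rangle\le2\beta\sqrt{\tau_j}\,\|\theta_j\|_{\Gamma_j}\le\beta\gamma\|\theta_j\|_{\Gamma_j}^2+\frac\beta\gamma\tau_j .
\]
Moreover, $\|\theta_j\|_{\Gamma_j}^2\ge\frac12\|\bar\theta_j\|_{\Gamma_j}^2-\tau_j$ and $\E_j\langle g_j,\theta_j\rangle=\E_j\langle\hat g_j,\bar\theta_j\rangle$. So the $j$th summand has expectation at most
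\[
\E\Big[\langle\hat g_j,\bar\theta_j\rangle-\frac{\beta\gamma}2\|\bar\theta_j\|_{\Gamma_j}^2+C\tau_j\Big]\le\E\Big[\frac{-q_j(z)+2\tr R_j}\eta+C\tau_j\Big].
\]
The last step uses $\E_j\hat\Gamma_j\preceq\beta\Gamma_j$ and $\|\bar\theta_j\|\le2$.

We have $\min_\K\Psi_{j+1}\ge\min_\K\Psi_j+q_j(o_{j+1})$, and Lemma~\ref{lem:stable} gives $|q_j(o_{j+1})|\le C\varepsilon^2$. Hence $-\sum_jq_j(z)\le2+C\varepsilon^2(J+1)\le C$. Together with Lemma~\ref{lem:potential}, this yields
\[
\Reg_T\le\frac{CL\log T}\eta+C(\lambda^2T+m)\le C\big(\sqrt{\Lambda T}\log T+\lambda^2T\big).
\]
The last claim of the theorem follows from Observation~\ref{obs:index}(1).\qed

\begin{remark}[Long memory]\label{rem:poly}
Suppose $\kappa=\kappa(G)>0$, and take $L=\lceil4m/\sqrt\kappa\rceil$. Then $\|G*(\psi_ju)-\psi_j(G*u)\|\le(2m/L)\|\psi_ju\|$, which gives $\sqrt\kappa\,\|\psi_ju\|\le2\|\psi_j(G*u)\|$. Since $\phi_j\le2\psi_j$, the conclusion of Lemma~\ref{lem:local} holds with $\lambda=0$ and constant $4/\sqrt\kappa$. The rest of the proof applies with $C_1=O(1/\kappa)$. It gives regret $\mathrm{poly}(m,1/\kappa)\sqrt T\log T$ without hints.
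\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We find signals that leave few cheap frequencies, build a random instance from them, and bound what the learner can infer. Set
\[
\lambda^{4+s}=\frac{c_0}{T\log^2T},\qquad \varsigma^2=\frac1{18\log T},\qquad \Lambda=\Lambda(\lambda).
\]
The constant $c_0\le1$ is chosen last, and $T$ is large in terms of $G$ and $c_0$. No constant $C$ depends on $c_0$. Since $0\le s\le1$, we have $\lambda^3T\to\infty$ and $\lambda^6T\log^2T\to0$.

\subsection{Few Frequencies Are Cheap}

\begin{lemma}\label{lem:cheap}
There are $2m$ pairs $(\zeta_l,a_l)$ with $|\zeta_l|=1$ and $N_\lambda(\zeta_l,a_l)=\lambda$ such that
\[
P(\nu):=\lambda^{-2}\sum_lN_\lambda(\zeta_le^{\ii\nu},a_l)^2\qquad\text{satisfies}\qquad\int_{-\pi}^\pi\frac{d\nu}{P(\nu)}\le\frac{C(1+\log\Lambda)}\Lambda .
\]
\end{lemma}

\begin{proof}
Let $D(\nu)=\sup_{\zeta,a}N_\lambda(\zeta e^{\ii\nu},a)^2/N_\lambda(\zeta,a)^2$. Then $D(\nu+\nu')\le D(\nu)D(\nu')$. Since $G$ has real coefficients, $N_\lambda(\bar\zeta,\bar a)=N_\lambda(\zeta,a)$, so $D$ is even. Thus
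\begin{equation}\label{eq:submult}
D(\nu-\nu')\le D(\nu)D(\nu'),\qquad\text{and in particular }D\ge1 .
\end{equation}

Consider the functions $\nu\mapsto\lambda^{-2}N_\lambda(\zeta e^{\ii\nu},a)^2$ with $N_\lambda(\zeta,a)=\lambda$. They form a compact set of nonnegative trigonometric polynomials of degree less than $m$, and their supremum is $D$. Choose from this set a basis of its span with the largest absolute determinant. This is a barycentric spanner \citep{awerbuch}: by Cramer's rule, every member of the set has coefficients in $[-1,1]$. The basis has fewer than $2m$ elements, and we repeat some to obtain $2m$ pairs. Then $D\le P$.

The set $\{P\le y\}$ is empty for $y<1$, and it is a union of at most $2m$ arcs for $y\ge1$. Suppose that it contains an arc of length $\delta\in(0,1]$. By \eqref{eq:submult}, $D\le y^2$ on $[0,\delta]$. So $\|G(\zeta e^{\ii\nu})a\|\le yN_\lambda(\zeta,a)$ there, for all $\zeta$ and $a$. Lemma~\ref{lem:interp} gives $\Lambda\le Cy/\delta$. Hence $\{P\le y\}$ has measure at most $\min\{2\pi,Cy/\Lambda\}$. Integrating this bound against $y^{-2}\,dy$ over $[1,\infty)$ proves the claim.
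\end{proof}

Note that $\|a_l\|\le1$ and $\|G(\zeta_l)a_l\|\le\lambda$. By Observation~\ref{obs:index}(1), we may fix $V=C\lambda^s\log T$, with $C\ge1$, such that $\frac1{2\pi}\int P^{-1}\le V$.

\subsection{The Hard Instance}

Let $M=(4m+1)m$. For $0\le r\le4m$, \emph{slot} $r$ consists of the times whose residue modulo $M$ lies in $[rm,(r+1)m)$. Let $E\in[1/\lambda,2/\lambda]$ be a multiple of $M$, and define the envelope
\[
w_t=\max\{0,\ \min(t,E-t)-3M\}/E .
\]
It is $\lambda$-Lipschitz, is at most $1/2$, and vanishes outside $(3M,E-3M)$. For a finitely supported real sequence $y$, write $\hat y(\nu)=\sum_ty_te^{\ii\nu t}$.

\begin{lemma}[Carriers]\label{lem:carriers}
There are sequences $Y^1,\dots,Y^{4m}:\mathbb Z\to\R^p$, supported in $(2M,E-2M)$, with the following properties.
\begin{enumerate}
\item $\|Y^r_t\|\le1$ and $\|(G*Y^r)_t\|\le C\lambda$, and $G*Y^r$ vanishes outside slot $r$.
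\item For every sequence $z$ with values in $[-2,2]$, the sequence $y=wz$ satisfies
\[
\frac{\lambda^2}{2\pi}\int|\hat y|^2P\le2\sum_r\|G*(Y^rz)\|^2+C\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde Y^1,\dots,\tilde Y^{4m}$ be the real and imaginary parts of the sequences $w_t\zeta_l^{-t}a_l$. Filtering such a sequence gives $\zeta_l^{-t}w_tG(\zeta_l)a_l+O(m\lambda)$. So $\|(G*\tilde Y^r)_t\|\le C\lambda$. By Parseval's identity and $\|y\|^2\le E$,
\begin{equation}\label{eq:parseval}
\sum_r\|G*(\tilde Y^rz)\|^2=\frac1{2\pi}\int|\hat y(\nu)|^2\sum_l\|G(\zeta_le^{\ii\nu})a_l\|^2\,d\nu\ge\frac{\lambda^2}{2\pi}\int|\hat y|^2P-C\lambda .
\end{equation}

Let $\mathcal T$ be the linear map that sends $M$ consecutive inputs to the outputs at the last $M-m+1$ of those times. It depends only on $G$. Cut $\tilde Y^r$ into the blocks $[rm+jM,rm+(j+1)M)$, $j\in\mathbb Z$. Project each block orthogonally onto $\ker\mathcal T$, and call the result $Y^r$. Each block moves by at most $\|\mathcal T^+\|\sqrt M\,C\lambda\le C\lambda$, and zero blocks stay zero. The output $G*Y^r$ can be nonzero only at the first $m-1$ times of a block, which lie in slot $r$. This proves (1). Also $\|G*((Y^r-\tilde Y^r)z)\|^2\le C\lambda^2E\le C\lambda$, so (2) follows from \eqref{eq:parseval}.
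\end{proof}

\paragraph{Signals.} Divide time into $\lfloor T/E\rfloor$ \emph{epochs} of length $E$, and repeat $w$ and the carriers in each. The \emph{pulse times} of an epoch are its rounds $M,2M,\dots,E-M$. Let $\mathcal P$ be the set of all pulse times. Fix a unit vector $\mathbf e\in\R^p$ outside $\mathcal N$. Let $i_0$ be the least index with $G^{[i_0]}\mathbf e\ne0$, and put $\mathbf e'=G^{[i_0]}\mathbf e/\|G^{[i_0]}\mathbf e\|^2$.

Draw independent uniform signs: one sign $\chi$ for the game, a vector $\epsilon\in\{\pm1\}^{4m}$ for each epoch, and a sign $\sigma_\tau$ for each $\tau\in\mathcal P$. Set
\[
Y_t=\frac1{8m}\sum_r\epsilon_rY^r_t+\mathbf 1\{t\in\mathcal P\}\,\lambda\sigma_t\mathbf e ,
\]
and set $Y_t=0$ in leftover rounds. Then $\|Y_t\|\le1$. The response to a pulse lies in slot $0$, so at each time at most one summand contributes to $G_t$. Hence $H_t=\|G_t\|^2$ \emph{is deterministic}, and $H_t\le C_2\lambda^2$ for a constant $C_2$.

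\paragraph{Noise.} Let $\xi_t$ be independent standard Gaussians. In each epoch draw an independent vector $\Xi\sim N(0,\Sigma)$, indexed by the rounds of that epoch, where
\[
h^\top\Sigma h=\|h\|^2+\frac1{2\pi}\int\frac{|\hat h|^2}{VP}\qquad(h\in\R^E).
\]
The diagonal entries of $\Sigma$ are at most $2$. The formula $y^\top\Sigma^{-1}y=\sup_h(2h^\top y-h^\top\Sigma h)$ and Parseval's identity give
\begin{equation}\label{eq:dual}
y^\top\Sigma^{-1}y\le\min\Big\{\|y\|^2,\ \frac V{2\pi}\int|\hat y|^2P\Big\}.
\end{equation}

\paragraph{Losses.} Put $K=20M(C_2+1)$, and let
\[
\ell_t(v)=\|v\|^2+\varsigma\xi_t+\sum_{\tau\in\mathcal P}\mathbf 1\{t=\tau+i_0\}\big(\varsigma\Xi_\tau-K\lambda\chi\sigma_\tau w_\tau\langle\mathbf e',v\rangle\big).
\]
The linear coefficient has norm at most one for large $T$. If the constant term of each $\ell_t$ is clipped to $[-1,1]$, then Assumption~\ref{asm:curv} holds with $\alpha=\beta=2$ and $B=7$. Each constant term has variance at most $3\varsigma^2$, so some clipping occurs with probability at most $2T^{-2}$. The constant terms cancel in the regret, which is $O(T)$ on every path. Clipping thus changes the expected regret by $O(1/T)$.

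We therefore analyze the unclipped losses, extending the algorithm arbitrarily to all real observations. It suffices to show that its regret $\bar R$ against the comparator $\chi$, averaged over the instance, is at least $\lambda^2T$. Indeed, $\lambda^2T\ge c\,T^{(2+s)/(4+s)}/\log T$.

\subsection{Bounding the Information}

Suppose for contradiction that $\bar R<\lambda^2T$. Write
\[
v_t^\epsilon=\frac1{8m}\sum_r\epsilon_r\big(G*(Y^rz)\big)_t ,
\]
and let $v_t^0$ be this vector for the true signs of the epoch. For $t\in[\tau,\tau+m)$ with $\tau\in\mathcal P$, we have $v_t=v_t^0+\sigma_\tau v_t^1$, where $v_t^1=\lambda z_\tau G^{[t-\tau]}\mathbf e$. The observation at such a time is
\begin{equation}\label{eq:obs}
\|v_t^0\|^2+\|v_t^1\|^2+\varsigma\xi_t+\mathbf 1\{t=\tau+i_0\}\,\omega_\tau+\sigma_\tau\rho_t,
\end{equation}
where
\[
\omega_t=\varsigma\Xi_t-K\lambda^2\chi w_tz_t,\qquad
\rho_t=2\langle v_t^0,v_t^1\rangle-\mathbf 1\{t=\tau+i_0\}K\lambda\chi w_\tau\langle\mathbf e',v_t^0\rangle .
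\]
Note that $|\rho_t|\le C\lambda\|v_t^0\|$. At all other times $v_t=v_t^0$, the observation is $\|v_t^0\|^2+\varsigma\xi_t$, and we put $\rho_t=0$.

\paragraph{Step 1: low regret forces a small output and a good guess.} Let $W=\sum_{\tau\in\mathcal P}w_\tau$, so that $T/(10M)\le W\le T$. Let $\bar z=W^{-1}\sum_\tau w_\tau z_\tau\in[-2,2]$. The sign $\sigma_\tau$ affects no observation before time $\tau+i_0$, so it is independent of $(\chi,v^0_{\tau+i_0})$. Consequently
\[
\bar R=\E\sum_t\|v_t\|^2-\sum_tH_t+K\lambda^2W\big(1-\E[\chi\bar z]\big).
\]
By the choice of $K$, the assumption $\bar R<\lambda^2T$ implies $\E[\chi\bar z]>1/2$. Since $\|v_t-v_t^0\|\le2\lambda$, it also implies $\E\sum_t\|v_t^0\|^2\le C_3\lambda^2T$ for a constant $C_3$.

Modify the algorithm as follows. At the end of each epoch, tell it the signs $\epsilon$ of that epoch. If $\sum_t\|v_t^0\|^2$ then exceeds $100C_3\lambda^2T$, it plays $0$ from that point on. This happens with probability at most $1/100$. One epoch contributes at most $4E\le\lambda^2T$ to the sum. The modified algorithm therefore satisfies
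\begin{equation}\label{eq:budget}
\E[\chi\bar z]>0.46,\qquad\text{and}\qquad\sum_t\|v_t^0\|^2\le C\lambda^2T\ \text{ for every observation sequence.}
\end{equation}

\paragraph{Step 2: removing the pulse signs.} Define the \emph{ideal} game by deleting $\sigma_\tau\rho_t$ from \eqref{eq:obs}. Condition on the algorithm's random seed, on $\chi$, and on all $\epsilon$ and $\Xi$. Each $\rho_t$ is then a function of earlier observations. Averaging over the independent signs $\sigma_\tau$, the likelihood ratio of the true observations to the ideal ones is
\[
\prod_{\tau\in\mathcal P}\cosh(S_\tau)\exp\Big(-\frac1{2\varsigma^2}\sum_{t=\tau}^{\tau+m-1}\rho_t^2\Big),\qquad S_\tau=\frac1\varsigma\sum_{t=\tau}^{\tau+m-1}\rho_t\xi_t ,
\]
where $\xi_t$ is read off from the observations as in the ideal game. Under the ideal law, $\E S_\tau^2=\varsigma^{-2}\E\sum\rho_t^2$ and $\E S_\tau^4\le3m^3\varsigma^{-4}\E\sum\rho_t^4$, with sums over $[\tau,\tau+m)$. Since $\log\cosh x\ge x^2/2-x^4/12$, \eqref{eq:budget} gives
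\[
\KL(\text{ideal}\,\|\,\text{true})\le C\varsigma^{-4}\lambda^4\,\E\sum_t\|v_t^0\|^2\le C\lambda^6T\log^2T\longrightarrow0 .
\]
By Pinsker's inequality, $\E[\chi\bar z]>0.4$ in the ideal game. We work in that game from now on.

\paragraph{Step 3: the learner pays for every choice of carrier signs.} Fix an epoch. Put $X_t=\sum_\epsilon\|v_t^\epsilon\|^2$, where the sum is over all $2^{4m}$ sign vectors. Let $X$ be the sum of $X_t$ over the epoch, and let $\delta=2^{-2m}\varsigma$. We claim that, conditionally on $\chi$,
\begin{equation}\label{eq:decouple}
\E\min\{\delta,X\}\le2^{4m+2}\,\E\sum_{t\in\text{epoch}}\|v_t^0\|^2 .
\end{equation}
Condition also on the seed, on $\Xi$ and on all randomness of earlier epochs. Let $\mathbb P_\epsilon$ be the resulting law when the current signs are $\epsilon$. Let $t^*$ be the first round of the epoch at which the running sum of $X_t$ exceeds $\delta$, or $\infty$ if there is none. With sums restricted to the epoch, put
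\[
U_\epsilon=\min\Big\{\delta,\sum_{t\le t^*}\|v_t^\epsilon\|^2\Big\},\qquad\text{so that}\qquad\min\{\delta,X\}\le\sum_\epsilon U_\epsilon .
\]
Each $v_t^\epsilon$ is a function of the decisions up to time $t$. So $U_\epsilon$ is determined by the observations strictly before $t^*$. Changing the signs shifts the conditional mean of observation $t$ by at most $X_t$. On these stopped observations, the chain rule gives
\[
\KL(\mathbb P_\epsilon\|\mathbb P_{\epsilon'})\le\frac1{2\varsigma^2}\E_\epsilon\sum_{t<t^*}X_t^2\le\frac\delta{2\varsigma^2}\E_\epsilon\min\{\delta,X\}.
\]
Apply the variational inequality $\E_{\mathbb P}f\le\KL(\mathbb P\|\mathbb P')+\log\E_{\mathbb P'}e^f$ to $f=U_{\epsilon'}/\delta\in[0,1]$, and use $e^f\le1+2f$. This gives
\[
\E_\epsilon U_{\epsilon'}\le2\,\E_{\epsilon'}U_{\epsilon'}+\frac{\delta^2}{2\varsigma^2}\E_\epsilon\min\{\delta,X\}.
\]
Sum over $\epsilon'$. Since $2^{4m}\delta^2=\varsigma^2$, we obtain $\E_\epsilon\min\{\delta,X\}\le4\sum_{\epsilon'}\E_{\epsilon'}U_{\epsilon'}$. Averaging over $\epsilon$ proves \eqref{eq:decouple}.

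\paragraph{Step 4: the sign $\chi$ stays hidden.} Consider the record consisting of the seed, all $\epsilon$, all $\xi_t$, and $\omega_t$ for every round of every epoch. By \eqref{eq:obs}, $z_t$ is a function of this record that involves $\omega_{t'}$ only for $t'<t$ and does not otherwise involve $\chi$. Whiten $\omega$ in each epoch by the inverse of the lower triangular Cholesky factor of $\Sigma$. The chain rule then shows that the laws of the record under $\chi=\pm1$ satisfy
\[
\KL(\mathbb P_+\|\mathbb P_-)=\frac{2K^2\lambda^4}{\varsigma^2}\ \E_+\sum_{\text{epochs}}y^\top\Sigma^{-1}y,\qquad y=wz .
\]
Summing over sign vectors cancels the cross terms, so $X=2^{4m}(8m)^{-2}\sum_r\|G*(Y^rz)\|^2$ in each epoch. By \eqref{eq:dual} and Lemma~\ref{lem:carriers}(2),
\[
y^\top\Sigma^{-1}y\le C\min\Big\{\frac1\lambda,\ \frac V{\lambda^2}(X+\lambda)\Big\}\le\frac{CV}{\lambda^2}\big(\min\{\delta,X\}+\lambda\big).
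\]
The last step uses $\lambda\le CV\delta$, which holds because $s\le1$. There are at most $\lambda T$ epochs. So \eqref{eq:budget} and \eqref{eq:decouple} give
\[
\KL(\mathbb P_+\|\mathbb P_-)\le C\varsigma^{-2}\lambda^4VT\le C\lambda^{4+s}T\log^2T=Cc_0 .
\]
By Pinsker's inequality, $\E[\chi\bar z]\le\sqrt{2Cc_0}$. For small $c_0$ this contradicts Step~2. Hence $\bar R\ge\lambda^2T$, and some realization of the clipped instance proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:signals}}\label{app:signals}

Let $\eta=\delta^2=T^{-1/2}$, with $T$ large enough that $\delta\sqrt p\le1$. The learner keeps points $o_t\in\K$, with $o_t=o_1$ for $t\le1$, and puts $\bar o_t=o_{t-m+1}$. It feeds the filter with $Y_t\bar o_t+r_t\epsilon_t$, where the $\epsilon_t$ are independent and uniform on $\{\pm1\}^p$. In case (b), $r_t=\delta$. In case (a), $r_t=\min\{\delta,\|Y_t\|\}$, and this input is produced by $z_t=\bar o_t+r_t\epsilon_tY_t^+\in\K+\ball_d$. Set $r_t=0$ for $t\le0$. Then $v_t=\bar v_t+W_t\boldsymbol\epsilon_t$, where
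\[
\bar v_t=\sum_iG^{[i]}Y_{t-i}\bar o_{t-i},\qquad W_t=\big[r_tG^{[0]},\dots,r_{t-m+1}G^{[m-1]}\big],\qquad\boldsymbol\epsilon_t=(\epsilon_t,\dots,\epsilon_{t-m+1}).
\]

\paragraph{Step 1: the estimator.} Let $M_t=W_t^+G_t$. We claim that $W_tM_t=G_t$ and
\begin{equation}\label{eq:M}
\|M_t\theta\|\le C\big(\|\theta\|+\|G_t\theta\|/\delta\big)\qquad\text{for all }\theta\in\R^d .
\end{equation}
Let $\mathcal I=\{i:r_{t-i}=\delta\}$. For $i\notin\mathcal I$ we have $\|Y_{t-i}\|=r_{t-i}$, so $Y_{t-i}\theta=r_{t-i}c_i$ with $\|c_i\|\le\|\theta\|$. The remaining part of $G_t\theta$ is $\sum_{i\in\mathcal I}G^{[i]}Y_{t-i}\theta$. It has norm at most $\|G_t\theta\|+\delta\|\theta\|$ and lies in the range of $[G^{[i]}]_{i\in\mathcal I}$. There are finitely many sets $\mathcal I$, so it equals $\sum_{i\in\mathcal I}\delta G^{[i]}c_i$ with $\|c_i\|\le C(\|\theta\|+\|G_t\theta\|/\delta)$. Thus $W_tc=G_t\theta$. The claim follows because $M_t\theta$ is the solution of least norm.

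The learner uses $\hat g_t=\ell_t(v_t)M_t^\top\boldsymbol\epsilon_t$ and $Q_t=I+\frac{\alpha\eta}2\sum_{t'\le t}H_{t'}$. It lets $o_{t+1}$ be the $Q_t$-projection of $o_t-\eta Q_t^{-1}\hat g_t$ onto $\K$.

\paragraph{Step 2: the Newton step.} We follow \citet{hak}. Put $a_t=\|\hat g_t\|_{Q_t^{-1}}$. By \eqref{eq:M}, $\hat g_t\hat g_t^\top\preceq C(I+H_t/\eta)$. Since $\sum_t\tr(Q_t^{-1}H_t)\le\frac2{\alpha\eta}\log\det Q_T$, we get $\sum_ta_t^2\le CT\log T$. Telescoping the projection inequality gives, for $z\in\K$,
\[
\sum_t\Big(\langle\hat g_t,o_t-z\rangle-\frac\alpha4\|o_t-z\|_{H_t}^2\Big)\le\frac2\eta+\frac\eta2\sum_ta_t^2\le C\sqrt T\log T .
\]
We also have $\|o_{t+1}-o_t\|_{Q_t}\le\eta a_t$ and $Q_{t+m}\preceq CQ_t$. So replacing $o_t$ by $\bar o_t$ on the left costs at most $C\eta\sum_t(a_t+a_t^2)\le C\sqrt T\log T$. In the same way, $\sum_t\|\bar v_t-G_t\bar o_t\|\le C\sqrt T\log T$.

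\paragraph{Step 3: the true losses.} The vectors $\bar v_t$ and $\theta_t=\bar o_t-z$ are independent of $\boldsymbol\epsilon_t$. Taylor's theorem gives $\ell_t(v_t)=\ell_t(\bar v_t)+\langle\nabla\ell_t(\bar v_t),W_t\boldsymbol\epsilon_t\rangle+O(\delta^2)$. Averaging over $\boldsymbol\epsilon_t$ and using \eqref{eq:M},
\[
\E_{\boldsymbol\epsilon_t}\ell_t(v_t)\le\ell_t(\bar v_t)+C\delta^2,\qquad
\E_{\boldsymbol\epsilon_t}\langle\hat g_t,\theta_t\rangle\ge\langle\nabla\ell_t(\bar v_t),G_t\theta_t\rangle-C\delta^2-C\delta\|G_t\theta_t\| .
\]
Strong convexity and the gradient bound give
\[
\ell_t(\bar v_t)-\ell_t(G_tz)\le\langle\nabla\ell_t(\bar v_t),G_t\theta_t\rangle-\frac\alpha2\|G_t\theta_t\|^2+C\|\bar v_t-G_t\bar o_t\| .
\]
Since $C\delta\|G_t\theta_t\|\le\frac\alpha4\|G_t\theta_t\|^2+O(\delta^2)$, the expected regret of round $t$ is at most
\[
\E\Big[\langle\hat g_t,\theta_t\rangle-\frac\alpha4\|\theta_t\|_{H_t}^2+C\|\bar v_t-G_t\bar o_t\|\Big]+C\delta^2 .
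\]
Summing over $t$ and applying Step~2 gives $\Reg_T\le C\sqrt T\log T$.\qed

\end{document}
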